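\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CD}{C\&D}

\title{A short proof of the characterisation of BIBO stability for system nodes with finite-dimensional input and output spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

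\begin{document}
\maketitle

\begin{abstract}
Schwenninger, Wierzba and Zwart proved that, for a system node with finite-dimensional input and output spaces, BIBO stability for smooth inputs and BIBO stability for essentially bounded inputs are both equivalent to the transfer function being the Laplace transform of a measure of bounded total variation. We give a short, self-contained proof. It rests on an explicit formula for the ramp response of the node, and otherwise uses only basic semigroup theory, the Riesz representation theorem and uniqueness of the Laplace transform. The same formula shows that the two stability notions are equivalent for an arbitrary Banach input space whenever the output space has the Radon--Nikod\'ym property.
\end{abstract}

\section{Introduction}

A linear system is \emph{bounded-input-bounded-output} (BIBO) stable if, when started from rest, its output $y$ is controlled by its input $u$ through an estimate
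\begin{equation}\label{eq:bibo}
  \|y\|_{L^\infty([0,T],Y)}\le c\,\|u\|_{L^\infty([0,T],U)}\qquad\text{for all }T>0.
\end{equation}
The systems of interest here have the formal description
\begin{equation}\label{eq:formal}
  \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad t\ge0,
\end{equation}
with $u$, $x$, $y$ taking values in Banach spaces $U$, $X$, $Y$. If $A,B,C,D$ are matrices, then $y$ is the convolution of $u$ with the impulse response $Ce^{tA}B+D\delta$, and \eqref{eq:bibo} says that this measure is finite. For boundary control and observation, $B$ and $C$ are unbounded and \eqref{eq:formal} is interpreted as a system node \cite{Staffans,TW}. The expression $Ce^{tA}B$ may then be meaningless, and a bounded input produces, in the first instance, only a distribution as output.

Schwenninger, Wierzba and Zwart \cite{SWZ} defined BIBO stability of a system node in two ways, by classical solutions with smooth inputs and by distributional solutions with essentially bounded inputs. Their main result \cite[Thms.~3.4 and 3.5]{SWZ} is that, for finite-dimensional $U$ and $Y$, each of these properties holds exactly when the transfer function is the Laplace transform of a measure of bounded total variation. For operators that are given as convolutions, such a criterion is classical \cite{SteinWeiss,Unser}. The difficulty for a system node is to show that a convolution found by testing with smooth inputs also describes the response to every bounded input. An $L^1$ analogue of the theorem was obtained along the same lines in \cite{SW}. Recently, Arora and Wierzba \cite{AW} gave another proof that the two notions agree, valid for all reflexive $Y$, and showed that they differ for general $Y$.

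In the present note the kernel is constructed first, before any stability is assumed. Although the impulse response need not be a function, the response $r$ to the ramp input $t\mapsto t$ always is, and it can be written down explicitly. It satisfies
\[
  \hat r(s)=s^{-2}\G(s),\qquad y=(r*u)''\quad\text{for every locally integrable input }u,
\]
where $\G$ is the transfer function. Both solution concepts are thus governed by one continuous kernel, and nothing has to be extended from smooth to bounded inputs. For finite-dimensional $U$ and $Y$, the theorem reduces to deciding whether $r''$ is a finite measure.

The ramp response is constructed in Section~\ref{sec:nodes}. Section~\ref{sec:bibo} proves the theorem of \cite{SWZ}, and Section~\ref{sec:relation} compares the argument with earlier ones and names the sources of its ingredients. Section~\ref{sec:rnp}, which is not needed for the main proof, extends the equivalence of the two notions from reflexive output spaces to those with the Radon--Nikod\'ym property.

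\subsection{Notation and standard facts}

All spaces are complex, $\C_\alpha=\{s:\operatorname{Re}s>\alpha\}$, and $\Lc(U,Y)$ denotes the bounded operators from $U$ to $Y$. Throughout, $A$ generates a $C_0$-semigroup $\T$ on $X$ with growth bound $\omega$, and $\omega_+=\max\{\omega,0\}$. We fix $\beta\in\C_\omega$. The space $X_1$ is the domain of $A$ with the graph norm, and $X_{-1}$ is the completion of $X$ under $\|(\beta-A)^{-1}\cdot\|_X$. Integrals of operator-valued functions are taken strongly. Laplace transforms are written $\hat f$ for functions and $\Lc\{h\}$ for measures.

Functions and measures on $[0,\infty)$ are extended by zero to $\R$. We put $\one(t)=1$ and $\rho(t)=t$ for $t\ge0$, so that $\rho=\one*\one$. Fubini's theorem and the formula $\int_\tau^\infty(t-\tau)\varphi''(t)\dd t=\varphi(\tau)$ for test functions $\varphi$ give
\begin{equation}\label{eq:rho}
  (\rho*f)''=f
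\end{equation}
in the sense of distributions, for every locally integrable function or finite measure $f$ on $[0,\infty)$.

For finite-dimensional $U$ and $Y$ we choose bases and let $\M$ be the space of matrix-valued Borel measures $h$ on $[0,\infty)$ whose total variation $\|h\|_\M$, taken with respect to the norm of $\Lc(U,Y)$, is finite.

Apart from elementary properties of convolutions and distributions, the proof of the main theorem uses three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \cite[Ch.~II]{EN} The semigroup extends to a $C_0$-semigroup on $X_{-1}$ with the same growth bound and with a generator whose domain is $X$. We keep the names $\T$ and $A$. The map $\beta-A:X\to X_{-1}$ is an isomorphism. For $z\in X_{-1}$, $t\ge0$ and $s\in\C_\omega$, the integral $\int_0^t\T(\tau)z\dd\tau$ lies in $X$, and
\[
  A\int_0^t\T(\tau)z\dd\tau=\T(t)z-z,\qquad
  \int_0^\infty e^{-s\tau}\T(\tau)z\dd\tau=(s-A)^{-1}z .
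\]
The only $x\in C^1([0,\infty),X)$ with $\dot x=Ax$ and $x(0)=0$ is $x=0$.
\item\label{F2} (Riesz, \cite[Thm.~6.19]{Rudin}.) A linear functional on $C_c^\infty(\R)$ that is bounded for the supremum norm, and so extends to $C_0(\R)$, is integration against a unique finite complex Borel measure.
\item\label{F3} \cite[Thm.~1.7.3]{ABHN} Continuous, exponentially bounded functions on $[0,\infty)$ whose Laplace transforms agree on a right half-plane are equal.
\end{enumerate}

\section{System nodes and their solutions}\label{sec:nodes}

We use the definitions of \cite[Sec.~2]{SWZ}, which go back to \cite{Staffans,TW}. In this section $U$, $X$ and $Y$ are arbitrary Banach spaces.

\begin{definition}
A \emph{system node} $\Sigma(A,B,C,\G)$ consists of a generator $A$ as above, operators $B\in\Lc(U,X_{-1})$ and $C\in\Lc(X_1,Y)$, and an analytic function $\G:\C_\omega\to\Lc(U,Y)$ with
\begin{equation}\label{eq:G}
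  \G(s)-\G(\beta)=C\big[(s-A)^{-1}-(\beta-A)^{-1}\big]B,\qquad s\in\C_\omega .
\end{equation}
For $x\in X$ and $u\in U$ with $Ax+Bu\in X$ one sets
\[
  \CD\begin{bmatrix}x\\u\end{bmatrix}=C\big[x-(\beta-A)^{-1}Bu\big]+\G(\beta)u .
\]
\end{definition}

Since $x-(\beta-A)^{-1}Bu=(\beta-A)^{-1}\big(\beta x-(Ax+Bu)\big)$, this can be expressed through the bounded operator $C_\beta=C(\beta-A)^{-1}\in\Lc(X,Y)$:
\begin{equation}\label{eq:CD}
  \CD\begin{bmatrix}x\\u\end{bmatrix}=C_\beta\big(\beta x-(Ax+Bu)\big)+\G(\beta)u .
\end{equation}

\subsection{Classical and distributional solutions}

Only the initial state zero matters for BIBO stability, so we build it into the terminology.

\begin{definition}
A \emph{classical solution} is a triple of continuous functions $(u,x,y)$ on $[0,\infty)$, with values in $U$, $X$ and $Y$, such that $x\in C^1([0,\infty),X)$, $x(0)=0$ and
\[
  \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=\CD\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad t\ge0 .
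\]
We call $y$ the \emph{classical output} of $u$.
\end{definition}

By the last assertion of \ref{F1}, an input belongs to at most one classical solution.

\begin{definition}\label{def:gen}
For $u\in L^1_\loc([0,\infty),U)$ let $x=(\T B)*u$, that is, $x(t)=\int_0^t\T(t-\tau)Bu(\tau)\dd\tau\in X_{-1}$. The \emph{generalised output} of $u$ is the distribution
\[
  y=F'',\qquad\text{where}\quad F=\CD\begin{bmatrix}\rho*x\\ \rho*u\end{bmatrix}.
\]
It acts on $\varphi\in C_c^\infty([0,\infty),Y')$ by $y(\varphi)=\int_0^\infty\langle\varphi''(t),F(t)\rangle\dd t$.
\end{definition}

The next lemma shows in particular that $F$ is well defined and continuous. If $F=\rho*f$ with $f\in L^1_\loc([0,\infty),Y)$, then the computation behind \eqref{eq:rho} shows that $y$ is the function $f$. This holds whether or not test functions are required to vanish near $0$.

\subsection{The ramp response}

\begin{lemma}\label{lem:ramp}
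For every system node there is a strongly continuous, exponentially bounded function $r:[0,\infty)\to\Lc(U,Y)$ with $r(0)=0$ and the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\hat r(s)=s^{-2}\G(s)$ for $s\in\C_{\omega_+}$.
\item If $u\in L^1_\loc([0,\infty),U)$ and $x=(\T B)*u$, then $(\rho*u,\ \rho*x,\ r*u)$ is a classical solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(t)=\int_0^t\T(\tau)B\dd\tau$. By \ref{F1}, $S(t)$ maps $U$ into $X$ and
\begin{equation}\label{eq:S}
  AS(t)+B=\T(t)B .
\end{equation}
Hence $S=(\beta-A)^{-1}(\beta S+B-\T B)$. The bracket is strongly continuous in $\Lc(U,X_{-1})$ and is $O(e^{\alpha t})$ for each $\alpha>\omega_+$, so $S$ has the same two properties in $\Lc(U,X)$. Define
\begin{equation}\label{eq:r}
  r=C_\beta\,(\beta\,\one*S-S)+\G(\beta)\rho .
\end{equation}
Then $r$ inherits these properties, and $r(0)=0$.

(a) We have $\hat S(s)=s^{-1}(s-A)^{-1}B$. The resolvent identity and \eqref{eq:G} therefore give
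\[
  s^2\hat r(s)=(\beta-s)\,C_\beta(s-A)^{-1}B+\G(\beta)=\G(s).
\]

(b) Put $w=\rho*x=\one*S*u$. As $S*u$ is continuous in $X$, we have $w\in C^1([0,\infty),X)$, $w(0)=0$ and $\dot w=S*u$. Convolving \eqref{eq:S} with $\one*u$ yields
\[
  Aw+B(\rho*u)=S*u=\dot w .
\]
By \eqref{eq:CD}, the output is $C_\beta(\beta w-S*u)+\G(\beta)(\rho*u)$, which is the continuous function $r*u$.
\end{proof}

We call $r$ the \emph{ramp response}. For matrices it equals $\int_0^t(t-\tau)Ce^{\tau A}B\dd\tau+tD$.

\begin{corollary}\label{cor:out}
The generalised output of $u\in L^1_\loc([0,\infty),U)$ is $(r*u)''$. If $u\in C_c^\infty((0,\infty),U)$, then $u$ has the classical output $r*u''$, and this is also its generalised output.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:ramp}(b) says that $F=r*u$ in Definition~\ref{def:gen}. If $u\in C_c^\infty((0,\infty),U)$, then $u=\rho*u''$, so the same lemma applied to $u''$ gives the classical output $r*u''$. Finally, $r*u=\rho*(r*u'')$, and \eqref{eq:rho} applies.
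\end{proof}

\section{BIBO stability}\label{sec:bibo}

\begin{definition}[{\cite[Defs.~3.1 and 3.2]{SWZ}}]
A system node is
\begin{itemize}
\item \emph{$C^\infty$-BIBO stable} if, for some $c>0$, the classical output of every $u\in C_c^\infty((0,\infty),U)$ satisfies $\sup_{t\ge0}\|y(t)\|_Y\le c\sup_{t\ge0}\|u(t)\|_U$;
\item \emph{$L^\infty$-BIBO stable} if, for some $c>0$, the generalised output of every $u\in L^\infty_\loc([0,\infty),U)$ is a function in $L^\infty_\loc([0,\infty),Y)$ that satisfies \eqref{eq:bibo}.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Thms.~3.4 and 3.5]{SWZ}}]\label{thm:main}
For a system node $\Sigma(A,B,C,\G)$ with finite-dimensional input and output spaces, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The node is $C^\infty$-BIBO stable.
\item There is $h\in\M$ with $\Lc\{h\}=\G$ on $\C_{\omega_+}$.
\item The node is $L^\infty$-BIBO stable.
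\end{enumerate}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii) are Propositions~\ref{prop:nec} and~\ref{prop:suff} below. For (iii)$\Rightarrow$(i), the classical output of $u\in C_c^\infty((0,\infty),U)$ is continuous and equals the generalised output by Corollary~\ref{cor:out}. Let $T\to\infty$ in \eqref{eq:bibo}.
\end{proof}

\begin{remark}
In \cite{SWZ}, condition (ii) is written as $\Lc\{h\}=\G$ on $\C_\omega$, where for $\omega<0$ the left-hand side means the analytic continuation from $\C_0$ \cite[Rem.~3.7]{SWZ}. Since $\G$ is analytic on $\C_\omega$, this is the same condition.
\end{remark}

\subsection{From $C^\infty$-BIBO stability to a measure}

\begin{proposition}\label{prop:nec}
If $U$ and $Y$ are finite-dimensional and the node is $C^\infty$-BIBO stable, then there is $h\in\M$ with $\Lc\{h\}=\G$ on $\C_{\omega_+}$.
\end{proposition}

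\begin{proof}
Let $\varphi\in C_c^\infty(\R,U)$ and choose $T$ with $\operatorname{supp}\varphi\subset(-T,T)$. The input $u(t)=\varphi(T-t)$ lies in $C_c^\infty((0,\infty),U)$. By Corollary~\ref{cor:out}, its classical output at time $T$ is $(r*u'')(T)=\int_\R r(\tau)\varphi''(\tau)\dd\tau$. Thus
\begin{equation}\label{eq:key}
  \Big\|\int_\R r(\tau)\varphi''(\tau)\dd\tau\Big\|_Y\le c\,\sup_{\tau\in\R}\|\varphi(\tau)\|_U .
\end{equation}
By \ref{F2}, applied to each matrix entry, the distribution $r''$ is a finite measure $h$ on $\R$. It vanishes on $(-\infty,0)$ because $r$ does, so $h\in\M$. By \eqref{eq:rho}, the continuous function $r-\rho*h$ has second derivative zero and is therefore affine. As it vanishes on $(-\infty,0)$, we get $r=\rho*h$. Taking Laplace transforms and using Lemma~\ref{lem:ramp}(a) gives $s^{-2}\G(s)=s^{-2}\Lc\{h\}(s)$ on $\C_{\omega_+}$.
\end{proof}

\subsection{From a measure to $L^\infty$-BIBO stability}

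\begin{proposition}\label{prop:suff}
Let $U$ and $Y$ be finite-dimensional, and let $h\in\M$ satisfy $\Lc\{h\}=\G$ on some right half-plane. Then every $u\in L^1_\loc([0,\infty),U)$ has the generalised output $h*u$, and the node is $L^\infty$-BIBO stable with $c=\|h\|_\M$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ramp}(a), the continuous functions $r$ and $\rho*h$ have the same Laplace transform on a right half-plane. So $r=\rho*h$ by \ref{F3}, and Corollary~\ref{cor:out} and \eqref{eq:rho} give
\[
  y=(r*u)''=\big(\rho*(h*u)\big)''=h*u .
\]
Here $(h*u)(t)=\int_{[0,t]}h(\mathrm{d}\tau)\,u(t-\tau)$. By Fubini's theorem this is defined for almost every $t$, is locally integrable, and up to a null set does not depend on the Borel representative of $u$. If $u\in L^\infty_\loc$ and $T>0$, take a representative that is bounded by $\|u\|_{L^\infty([0,T],U)}$ everywhere on $[0,T]$. Then $\|(h*u)(t)\|_Y\le\|h\|_\M\|u\|_{L^\infty([0,T],U)}$ for $t\le T$, which is \eqref{eq:bibo}.
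\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Relation to the proofs in \cite{SWZ} and \cite{AW}}\label{sec:relation}

The proof in \cite{SWZ} reaches the class of bounded inputs in three stages.
\begin{enumerate}
\item The input-output map on test functions is extended to the whole line by shift invariance, and the representation theorems for translation-invariant operators in \cite{SteinWeiss} produce the measure.
\item The convolution formula is carried over to all classical solutions. This is done by cutting off the input, gluing two classical solutions and taking Laplace transforms of the result.
\item It is carried over to generalised solutions by truncating and integrating twice.
\end{enumerate}
Along the way, the existence, regularity and Laplace transform results for system nodes in \cite[Lems.~4.7.8, 4.7.9, 4.7.12 and Thm.~4.7.11]{Staffans} are invoked.

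In \cite{AW} the characterisation by measures is quoted from \cite{SWZ}. The implication (i)$\Rightarrow$(iii) is proved anew, for reflexive $Y$, from \cite[Lems.~4.7.8 and 4.7.9]{Staffans}, the closed graph theorem, approximation of the input and weak compactness in $L^2$ \cite[Prop.~2.5--Thm.~2.8]{AW}.

Here, Lemma~\ref{lem:ramp} replaces all the quoted results on system nodes, and it treats every locally integrable input at once. Consequently no input is truncated or approximated, no solutions are glued, and no representation theorem for translation-invariant operators is needed. The only Laplace transform computed from the node is that of the explicit function \eqref{eq:r}.

The individual ingredients have precedents. That a twice integrated trajectory is a classical solution is due to Staffans \cite[Lem.~4.7.9]{Staffans} and is used in \cite[Prop.~3.10]{SWZ}. A semigroup computation close to ours appears, for Hilbert spaces, in \cite[Sec.~3]{FRR}. Replacing a distributional kernel by a continuous primitive is the idea behind integrated semigroups \cite{Arendt}, and control systems were studied from the distributional point of view by Opmeer \cite{Opmeer}. Obtaining a measure from a point evaluation and the Riesz theorem is the classical argument for convolution operators, see \cite{Unser}. What this note adds is the observation that, once the kernel \eqref{eq:r} is written down, all three implications follow directly from it.

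\section{Infinite-dimensional input and output spaces}\label{sec:rnp}

Neither Section~\ref{sec:nodes} nor the derivation of \eqref{eq:key} uses the dimensions of $U$ and $Y$. This gives a short proof of an extension of \cite[Thm.~2.8]{AW}, where $Y$ is assumed to be reflexive.

We need one further fact \cite[Sec.~III.1]{DU}. If $Y$ has the Radon--Nikod\'ym property and $I$ is a bounded interval, then every bounded operator $\Lambda:L^1(I)\to Y$ has the form $\Lambda\psi=\int_I\psi g$ with a unique $g\in L^\infty(I,Y)$, and $\|g\|_\infty=\|\Lambda\|$. Reflexive spaces have this property, and so do separable dual spaces such as $\ell^1$.

\begin{proposition}
Let $U$ be any Banach space and let $Y$ have the Radon--Nikod\'ym property. A system node is $C^\infty$-BIBO stable with constant $c$ if and only if it is $L^\infty$-BIBO stable with constant $c$.
\end{proposition}

\begin{proof}
The ``if'' part is proved as in Theorem~\ref{thm:main}. Conversely, assume $C^\infty$-BIBO stability, and let $u\in L^\infty_\loc([0,\infty),U)$, $T>0$ and $I=(-T,T)$. For $\psi\in C_c^\infty(I)$, the function $\varphi(\tau)=\int_0^T\psi(\tau+\sigma)u(\sigma)\dd\sigma$ belongs to $C_c^\infty(\R,U)$. Fubini's theorem and \eqref{eq:key} give
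\[
  \Big\|\int_I\psi''(t)\,(r*u)(t)\dd t\Big\|_Y
  =\Big\|\int_\R r(\tau)\varphi''(\tau)\dd\tau\Big\|_Y
  \le c\,\|u\|_{L^\infty([0,T],U)}\,\|\psi\|_{L^1(I)} .
\]
As $C_c^\infty(I)$ is dense in $L^1(I)$, it follows that $(r*u)''=g$ on $I$ for some $g\in L^\infty(I,Y)$ with $\|g\|_\infty\le c\|u\|_{L^\infty([0,T],U)}$. By uniqueness, the functions obtained for different $T$ are restrictions of a single function $g$, which vanishes on $(-\infty,0)$. For each $y'\in Y'$, the function $\langle y',r*u-\rho*g\rangle$ is affine and vanishes on $(-\infty,0)$. Hence $r*u=\rho*g$, and the generalised output of $u$ is $g$.
\end{proof}

\section{Final remarks}

For finite-dimensional $U$ and $Y$, the proof identifies the measure in Theorem~\ref{thm:main} as $h=r''$. If $U=Y=\C$, then \eqref{eq:key} gives $\|h\|_\M\le c$, so by Proposition~\ref{prop:suff} the optimal constant for both notions of stability is $\|h\|_\M$.

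Some restriction on the spaces is necessary in both of our results. By \cite[Ex.~2.2]{AW}, an $L^\infty$-BIBO stable node with $U=Y=C[0,1]$ need not satisfy condition (ii) of Theorem~\ref{thm:main}. By \cite[Ex.~2.4]{AW}, the two notions of stability can differ when $U=\C$ and $Y=C[0,\frac12]$.

\end{document}
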